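# A Short Proof of the Metric Entropy Criterion for Spheres and Polyhedra of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Benedek and Itai [1] conjectured that a concept class is learnable for a class of distributions exactly when its metric entropy is bounded uniformly over that class. The conjecture is false in general [6], but Kulkarni [12] proved it for every 'sphere' of distributions and every finite union of 'convex polyhedra'. For spheres, both conditions are also equivalent to finite Vapnik-Chervonenkis (VC) dimension.

This report gives a short, self-contained proof of these results. Their one difficult step, that finite VC dimension implies learnability, is quoted in [12] from Blumer et al. [2]. We obtain it by arranging the sample in an array, adding one column, and counting the lines of a grid. This step then needs no growth function, Sauer's lemma, or binomial tail estimate.

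## 1 Introduction

In Valiant's model of learning [15], an unknown set is to be approximated from randomly drawn labeled points. If the distribution of the points is arbitrary, the learnable concept classes are those of finite VC dimension [2]. If it is fixed and known, they are those of finite metric entropy [1]. Kulkarni [12] studied the intermediate case, in which the distribution belongs to a known class. His main result is that uniformly bounded metric entropy characterizes learnability for spheres and for finite unions of polyhedra.

Most of the work behind that result lies in the theorem of [2], whose proof follows [10, 16] and has three stages. A binomial tail estimate replaces the true error by the error on a second sample. A random exchange of the two samples deals with one hypothesis at a time. Sauer's lemma [14] then bounds the number of hypotheses that must be considered. To our knowledge, this has remained the simplest proof for learners that must output a member of the concept class. The main alternative, the one-inclusion graph [8], needs an edge-density theorem and an orientation argument, and its hypotheses may lie outside the class.

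We replace the three stages by one count and one comparison of probabilities. For VC dimension $d$, we add only $d+1$ test points and ask that a consistent concept be wrong on *all* of them. A concept of error at least $\epsilon$ does this with probability at least $\epsilon^{d+1}$, so no tail estimate is needed. A deletion argument shows directly that the event is rare.

Section 2 contains the definitions. Section 3 gives the argument just described, which is the contribution of this report, and shows that learnability forces bounded entropy. Section 4 deduces Kulkarni's results by shortened forms of arguments from [1, 12]. Section 5 summarizes and discusses related work. No cited result is assumed in the proof of any numbered statement.

## 2 Definitions and Previous Results

Let $X$ be a set with a $\sigma$-algebra $\mathcal S$, and let $\mathcal P^*$ be the set of probability measures on $\mathcal S$. Fix a nonempty *concept class* $C$ and a *hypothesis class* $H$ with $C\subseteq H\subseteq\mathcal S$. The case $H=C$ is allowed throughout.

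For $c\in C$ and $\overline x\in X^m$, let $sam_c(\overline x)$ be the list of pairs $\langle x_i,I_c(x_i)\rangle$, where $I_c$ is the indicator of $c$. The set of all such lists is $S_C$. A set $h$ is *consistent* with $sam_c(\overline x)$ if it agrees with $c$ at every $x_i$. Its *error* under $P$ is the semi-metric distance $d_P(h,c)=P(h\Delta c)$.

**Definition 1 (Learnability)** *$C$ is* learnable with respect to $\mathcal P\subseteq\mathcal P^*$ *if some $f:S_C\to H$ has the following property. For all $\epsilon,\delta\in(0,1)$ there is an $m$ such that, for all $P\in\mathcal P$ and $c\in C$, a sample $\overline x$ drawn from $P^m$ satisfies $d_P(f(sam_c(\overline x)),c)<\epsilon$ with probability greater than $1-\delta$.*

It suffices to give a separate rule for each $\epsilon$ and $\delta$. Since a rule can ignore surplus examples, the rules for $\epsilon=\delta=2^{-j}$ can be given strictly increasing sample sizes $m_j$. Then $f$ applies the $j$th rule to samples of size $m_j$.

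As in [12], the events that occur are taken to be measurable. We return to this point at the end of Section 3.

**Definition 2 (VC Dimension)** *A finite set is* shattered *by $C$ if each of its subsets is its intersection with some concept. The* VC dimension *of $C$ is the supremum of the sizes of shattered sets.*

**Definition 3 (Metric Entropy)** *$N(\epsilon,C,P)$ is the least number of open $d_P$-balls of radius $\epsilon$, centered in $C$, that cover $C$. Its logarithm is the* metric entropy. *We put $N(\epsilon,C,\mathcal P)=\sup_{P\in\mathcal P}N(\epsilon,C,P)$.*

The two *spheres* of radius $\lambda$ about $P_0$ considered in [12] are

$$\mathcal P_l(P_0,\lambda)=\{(1-\eta)P_0+\eta P:\ 0\le\eta\le\lambda,\ P\in\mathcal P^*\},$$

$$\mathcal P_v(P_0,\lambda)=\{P\in\mathcal P^*:\ |P(A)-P_0(A)|\le\lambda\text{ for all }A\in\mathcal S\}.$$

The first lies in the second, since mixing with weight $\eta$ changes no probability by more than $\eta$. A *polyhedron* is the set $conv(P_1,\ldots,P_n)$ of convex combinations of finitely many distributions.

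Propositions 4, 5 and 6 of [12] treat spheres, finite unions and polyhedra. They appear below as Theorem 1, Proposition 3 and Theorem 2, respectively.

## 3 Relationships Between VC Dimension, Learnability, and Metric Entropy

We begin with the count. Write $[r]=\{1,\ldots,r\}$. Fix $c\in C$ and an array $(x_{ij})$ of points of $X$ with $k$ rows and $r$ columns, repetitions allowed. Call $t\in[r]^k$ an *error pattern* if some $h\in C$ satisfies, for all $i$ and $j$,

$$x_{ij}\in h\Delta c\iff j=t_i .$$

Thus $h$ makes exactly one mistake in each row, and $t$ records where.

**Lemma 1** *If $C$ shatters no set of $k$ points, there are at most $kr^{k-1}$ error patterns.*

**Proof:** A *line* of $[r]^k$ is obtained by fixing all coordinates but one, so there are $kr^{k-1}$ lines. As long as some line contains exactly one remaining error pattern, delete that pattern. Each deletion empties a line, so there are at most $kr^{k-1}$ deletions. It suffices to show that nothing survives.

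Suppose $t$ survives. No survivor is alone on a line, so any chosen coordinate of a survivor can be changed to give another survivor. Given $I\subseteq[k]$, start from $t$ and change the coordinates in $I$ one after another. This yields an error pattern differing from $t$ exactly on $I$. Its concept agrees with $c$ at $x_{i,t_i}$ exactly when $i\in I$. As $I$ varies, the points $x_{1,t_1},\ldots,x_{k,t_k}$ receive all $2^k$ labelings. They are therefore distinct and shattered, a contradiction. ∎

**Proposition 1** *If $C$ has finite VC dimension $d$, then any rule that returns a consistent concept learns $C$ with respect to $\mathcal P^*$.*

**Proof:** Fix $P$, $c$ and $\epsilon$, and let $k=d+1$ and $r\ge2$. Fill a $k\times r$ array with independent points from $P$, and regard the first $r-1$ columns as the sample. Let $p$ be the probability that some concept consistent with the sample has error at least $\epsilon$.

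Given a sample for which such a concept exists, fix one. It is wrong on the whole last column with probability at least $\epsilon^k$, and in that case $(r,\ldots,r)$ is an error pattern.

Permuting entries within rows does not change the distribution of the array, so all $r^k$ vectors are equally likely to be error patterns. Lemma 1 now gives

$$p\,\epsilon^k\ \le\ \Pr\{(r,\ldots,r)\text{ is an error pattern}\}\ =\ \frac{E[\text{number of error patterns}]}{r^k}\ \le\ \frac kr. \tag{1}$$

Hence $p<\delta$ once $r>k/(\delta\epsilon^k)$, for every $P$ and $c$. ∎

The next relation holds for every class of distributions. Its proof is the counting argument of Benedek and Itai [1].

**Proposition 2** *If $C$ is learnable with respect to $\mathcal P$, then $N(\epsilon,C,\mathcal P)<\infty$ for all $\epsilon>0$.*

**Proof:** Let $m$ examples suffice for error below $\epsilon/2$ with probability greater than $1/2$. Fix $P\in\mathcal P$, and let $c_1,\ldots,c_n\in C$ be pairwise at distance at least $\epsilon$. No hypothesis has error below $\epsilon/2$ for two of them. A given $\overline x$ has at most $2^m$ labelings, so on $\overline x$ the learner succeeds for at most $2^m$ of these targets. Taking expectations gives $n/2<2^m$. A largest such family is an $\epsilon$-cover, so $N(\epsilon,C,P)<2^{m+1}$. ∎

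Three comments follow. The arguments of Section 4 can be read without them.

*Sample size.* The statements of [12] on classes of distributions specify no sample size, and the one given by (1) is large. The usual order can be recovered from Sauer's lemma [14], which implies that $C$ induces at most $(en/d)^d$ labelings of $n\ge d\ge1$ points. With any number $k\ge d$ of rows, there are then at most $(ekr/d)^d\le r^de^k$ error patterns. Using this count in (1) with $r=\lceil e^2/\epsilon\rceil$ gives $p\le r^de^{-k}$. So $O(\frac d\epsilon\ln\frac2\epsilon+\frac1\epsilon\ln\frac1\delta)$ examples suffice.

*A lower bound on entropy.* Proposition 3 of [12] gives a $P$ with $N(\epsilon,C,P)\ge e^{2(1/2-2\epsilon)^2d}$ for $\epsilon\le1/4$. The standard volume argument gives more. Let $P$ be uniform on $d\ge1$ shattered points, and let $u=1-2\epsilon\ge0$. If a uniformly random labeling of these points differs from a fixed center in $D$ places, Markov's inequality gives

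$$\Pr\{D<\epsilon d\}\le e^{-u^2d}\,E\,e^{u(d-2D)}=e^{-u^2d}(\cosh u)^d\le e^{-u^2d/2}.$$

Every labeling must be covered, so $N(\epsilon,C,P)\ge e^{2(1/2-\epsilon)^2d}$ for $\epsilon\le1/2$.

*Measurability.* Proposition 1 needs only the event displayed in (1) to be measurable. This holds whenever the learner's domain $S_C$ is measurable, or universally measurable. By Fubini's theorem, the bad samples then lie in an event of probability at most $k/(r\epsilon^k)$.

Lemma 1 also suffices under the 'well-behaved' hypothesis of [2], which instead makes the following two events measurable. The event $B\subseteq X^m$ says that some concept of error greater than $\epsilon$ is consistent. The event $J\subseteq X^{2m}$ says that some such concept is right on the first $m$ points and wrong on at least $\epsilon m/2$ of the others. Take $m=k(r-1)\ge8k/\epsilon$. Chebyshev's inequality gives $P^m(B)\le2P^{2m}(J)$. Now order any fixed $2m$ points at random, and fill the array column by column with the first $m+k$. Given $J$, the vector $(r,\ldots,r)$ is an error pattern with probability at least $(\epsilon/2-k/m)^k\ge(\epsilon/4)^k$. As in (1), at most a fraction $(4/\epsilon)^kk/r$ of the orderings lie in $J$. Averaging gives $P^m(B)\le2(4/\epsilon)^kk/r$, which again tends to zero uniformly in $P$ and $c$.

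## 4 Learnability for Spheres and Polyhedra of Distributions

The result for spheres now needs only one more implication.

**Theorem 1** *Let $0<\lambda\le1$, and let $\mathcal P$ be $\mathcal P_l(P_0,\lambda)$, $\mathcal P_v(P_0,\lambda)$, or any other class containing $\mathcal P_l(P_0,\lambda)$. The following are equivalent:*

*(i) $N(\epsilon,C,\mathcal P)<\infty$ for all $\epsilon>0$.*

*(ii) $C$ has finite VC dimension.*

*(iii) $C$ is learnable with respect to $\mathcal P$.*

**Proof:** (ii) ⇒ (iii) follows from Proposition 1, and (iii) ⇒ (i) is Proposition 2.

(i) ⇒ (ii) Suppose the VC dimension is infinite. For any $n$, take a shattered set of $2^n$ points $x_b$, indexed by $b\in\{0,1\}^n$, and let $U$ be uniform on it. Choose $c_1,\ldots,c_n\in C$ with $x_b\in c_j$ exactly when $b_j=1$. Any two of these concepts differ on half of the points. Under $(1-\lambda)P_0+\lambda U\in\mathcal P$ they are therefore at least $\lambda/2$ apart, and an open ball of radius $\lambda/4$ contains at most one of them. Thus $N(\lambda/4,C,\mathcal P)\ge n$ for every $n$. ∎

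For polyhedra and unions we must choose from a finite list of hypotheses. The rule is that of [1]. We analyze it by the usual exponential moment method, applied once to a difference of mistakes.

**Lemma 2** *Suppose a list of $L$ hypotheses contains one of error at most $\epsilon/2$. Choose a member with the fewest mistakes on $s\ge\frac{12}\epsilon\ln\frac L\delta$ independent examples. Its error is below $\epsilon$ with probability greater than $1-\delta$.*

**Proof:** Let $g$ and $h$ be members with errors at most $\epsilon/2$ and at least $\epsilon$, respectively. For a random point $x$, put $Z=I_{g\Delta c}(x)-I_{h\Delta c}(x)$, $a=\Pr\{Z=1\}$ and $b=\Pr\{Z=-1\}$. Then $a\le\epsilon/2\le b-a$, so

$$E\,(3/2)^Z=1+\frac a6-\frac{b-a}3\le1-\frac\epsilon{12}.$$

The rule can choose $h$ only if the $s$ values of $Z$ have a nonnegative sum. By Markov's inequality, this has probability at most $(1-\epsilon/12)^s\le\delta/L$. There are fewer than $L$ such $h$. ∎

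**Theorem 2** *Let $\{P_1,\ldots,P_n\}\subseteq\mathcal P\subseteq conv(P_1,\ldots,P_n)$. The following are equivalent:*

*(i) $C$ is learnable with respect to each $P_i$.*

*(ii) $N(\epsilon,C,\mathcal P)<\infty$ for all $\epsilon>0$.*

*(iii) $C$ is learnable with respect to $\mathcal P$.*

**Proof:** (iii) ⇒ (i) holds by definition, and (iii) ⇒ (ii) is Proposition 2.

(i) or (ii) ⇒ (iii) In either case each $N_i=N(\epsilon/4,C,P_i)$ is finite, by Proposition 2 in the first case. Fix a cover of this size for each $i$. Assign to every concept an $n$-tuple of balls containing it, one from each cover, and list one concept for each tuple that occurs. Concepts with the same tuple are within $\epsilon/2$ under every $P_i$, and hence under every convex combination. So Lemma 2 applies to this one list, of length at most $\prod_iN_i$, for all $c\in C$ and $P\in\mathcal P$. ∎

Theorem 2 covers every finite union of polyhedra directly: take $P_1,\ldots,P_n$ to be all of their vertices. With $n=1$ it covers spheres of radius zero. The general statement on unions in [12] is thus not needed for these cases, but we include it with the algorithm given there.

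**Proposition 3** *If $C$ is learnable with respect to each of $\mathcal P_1,\ldots,\mathcal P_n$, it is learnable with respect to their union.*

**Proof:** Run each of the $n$ learners on as many initial examples as it needs for the parameters $\epsilon/2$ and $\delta/2$. The true distribution lies in some $\mathcal P_i$, so with probability greater than $1-\delta/2$ one output has error below $\epsilon/2$. Select among the outputs by Lemma 2, using $\lceil\frac{12}\epsilon\ln\frac{2n}\delta\rceil$ fresh examples. The total probability of failure is less than $\delta$. ∎

The last two proofs give the sample sizes found in the corresponding proofs of [12], with the constant $32$ replaced by $12$.

## 5 Summary

Kulkarni's results on spheres, polyhedra and finite unions were proved from the definitions, for every hypothesis class $H\supseteq C$. The main simplification is that Lemma 1 and inequality (1) replace the whole proof of the learning theorem of [2]. The result for spheres then rests on three elementary counts: the lines of a grid, the labelings of a sample, and the coordinates of a cube.

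The ingredients of the new step have precedents. Auxiliary sample points and symmetry go back to Vapnik and Chervonenkis [16], and a single added point is used in [8]. Moments of an error probability are computed through additional samples in [4]. Lemma 1 is a weak special case of the multivalued Sauer inequalities in [9], and is related to the bound of Frankl and Pach [7] for $(d+1)$-uniform families of VC dimension $d$. Its deletion step is the familiar way of finding a subgraph of large minimum degree. The surviving set would be a *pseudo-cube* in the sense of [3, 5], and the walk through it is the usual reason that the dimension introduced in [5] is at most the graph dimension. We have not seen these ideas combined to prove Proposition 1, and we claim novelty only for that combination.

Finally, we mention some later work on classes of distributions. Dudley, Kulkarni, Richardson and Zeitouni [6] disproved the general conjecture. Kulkarni and Vidyasagar [13] established it for classes that are totally bounded, or have an interior point, in total variation. The second of these cases is included in Theorem 1. Hopkins et al. [11] relate learnability for a general class of distributions to forms of density estimation.

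## References

[1] Benedek, G.M. and A. Itai. Learnability by fixed distributions. *Proc. First Workshop on Computational Learning Theory*, pp. 80-90, 1988.

[2] Blumer, A., A. Ehrenfeucht, D. Haussler, M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* 36(4), pp. 929-965, 1989. Preliminary version in *Proc. 18th ACM Symp. on Theory of Comp.*, 1986.

[3] Brukhim, N., D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *Proc. 63rd IEEE Symp. on Foundations of Computer Science*, 2022.

[4] Campi, M.C. and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19(3), pp. 1211-1230, 2008.

[5] Daniely, A. and S. Shalev-Shwartz. Optimal learners for multiclass problems. *Proc. 27th Conf. on Learning Theory*, 2014.

[6] Dudley, R.M., S.R. Kulkarni, T. Richardson, O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory* 40(3), pp. 883-885, 1994.

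[7] Frankl, P. and J. Pach. On disjointly representable sets. *Combinatorica* 4, pp. 39-45, 1984.

[8] Haussler, D., N. Littlestone, M.K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* 115(2), pp. 248-292, 1994.

[9] Haussler, D. and P.M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A* 71(2), pp. 219-240, 1995.

[10] Haussler, D. and E. Welzl. ε-Nets and simplex range queries. *Discrete Comput. Geom.* 2, pp. 127-151, 1987.

[11] Hopkins, M., D.M. Kane, S. Lovett, G. Mahajan. Do PAC-learners learn the marginal distribution? arXiv:2302.06285, 2023.

[12] Kulkarni, S.R. On metric entropy, Vapnik-Chervonenkis dimension, and learnability for a class of distributions. Report LIDS-P-1910, M.I.T., 1989.

[13] Kulkarni, S.R. and M. Vidyasagar. Learning decision rules for pattern classification under a family of probability measures. *IEEE Trans. Inform. Theory* 43(1), pp. 154-166, 1997.

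[14] Sauer, N. On the density of families of sets. *J. Combin. Theory Ser. A* 13, pp. 145-147, 1972.

[15] Valiant, L.G. A theory of the learnable. *Comm. ACM* 27(11), pp. 1134-1142, 1984.

[16] Vapnik, V.N. and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2), pp. 264-280, 1971.
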